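# Designing the most virus-resistant networks: a sharp threshold for the star and an unstable optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation game of Trajanovski *et al.*, nodes pay for their links and for their mean-field probability of being infected. When hopcounts have vanishing weight, the optimal network is a path at low effective infection rate $\tau$ and a star at high $\tau$. Both are Nash Equilibria. We ask whether the optimum remains an equilibrium in between, and how it turns into a star.

For this game on $N$ nodes, we show that (1) at $\tau=1$ the least possible total infection is within one of $7N/15$, and for large $N$ no optimal network is an equilibrium; (2) the star is optimal for all large $N$ if and only if $\tau\ge(3+\sqrt{33})/6$; and (3) for large $N$ and $\tau\ge4/3$, the optimum is an explicit equilibrium that changes exactly $\lfloor (N-1)/2\rfloor$ times, all within distance $O(1/N)$ of that threshold.

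## I. Introduction

A designer who must connect $N$ hosts while keeping a persistent virus rare will build a tree, because every further link costs money and spreads infection. Choosing the tree is harder. A path has the highest epidemic threshold. A star has the lowest, but it sacrifices only its hub and exposes every other host to a single neighbor.

Trajanovski, Kuipers, Hayel, Altman and Van Mieghem [1], [2] studied this choice for selfish hosts in their *Virus Spread-Performance-Cost* (VSPC) game. For vanishing hopcount weight, they found that the path is optimal at low infection rates and the star at sufficiently high rates. The Price of Stability (PoS) equals one in both regimes. They also gave a small tree that is optimal at intermediate rates, and it too is an equilibrium.

This suggests a question that [1] does not raise: *can selfish nodes always sustain the most virus-resistant network?* To answer it, one must find the optimum at rates where neither the spectral radius nor the degree sequence determines the infection. We do so with an exact identity that writes the total infection of a tree as a sum over its links. Our contributions, all for vanishing hopcount weight, are as follows.

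- **The answer is no.** At $\tau=1$, the optimal infected fraction tends to $7/15=0.466666\ldots$, while that of the best equilibrium tends to $0.466685\ldots$. Both the star and the path give $1/2$. The gap between optimum and equilibrium is small, but it persists as $N\to\infty$ on an open interval of rates.
- For $\tau\ge4/3$ and large $N$, we determine the optimal networks, the rates at which they change, and the limiting Price of Anarchy (PoA). The "sufficiently high" rates of [1] begin, as $N\to\infty$, at $(3+\sqrt{33})/6\approx1.457$.
- For every $\tau$, the optimal infected fraction has a limit, which is approached by one hub carrying many copies of one tree.
- The path stays optimal for all $N$ on a fixed interval above $\tau=1/2$, where long paths are already endemic.

Section II sets up the models, and Section III contains the results and proofs. Section IV discusses related work, and Section V concludes.

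## II. Models and problem statements

### A. Virus-spread model

We use the N-intertwined mean-field approximation (NIMFA) of the SIS epidemic [3]. Let $\tau$ be the ratio of the infection rate to the curing rate, and put

$$\mu=\frac1\tau,\qquad f(v)=\frac{\mu v}{1-v},\qquad g(s)=f^{-1}(s)=\frac{s}{\mu+s},\qquad p=1-\frac\mu2 .$$

The *state* of a connected graph with external inputs $b_i\ge0$ is the largest solution $v\in[0,1)^N$ of

$$f(v_i)=b_i+\sum_{j\sim i}v_j. \tag{1}$$

We call $v_i$ the *value* of node $i$. Inputs are zero unless stated otherwise, and $v_i$ is then the metastable infection probability. This state vanishes if $\tau\lambda_1\le1$ and is positive otherwise, where $\lambda_1$ is the spectral radius of the adjacency matrix $A$ [3], [4]. The *total infection* is $Y=\sum_iv_i$.

A vector in $[0,1)^N$ is a *subsolution* if it satisfies (1) with $\le$, and a *supersolution* if it satisfies (1) with $\ge$. The following facts are standard.

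**Lemma 1.** *Every subsolution is at most $v$. Every positive supersolution is at least $v$, strictly so at nodes where its inequality is strict. The state is nondecreasing in $\tau$, in $b$ and under the addition of nodes and links. It is concave in $b$.*

*Proof.* Iterating the monotone map $u\mapsto g(b+Au)$ from a subsolution gives a sequence that increases to a solution. Let $u$ be a positive supersolution, and suppose that $t=\max_i v_i/u_i>1$. At a maximizing node, strict concavity of $g$ gives $v_i\le g(t(b+Au)_i)<tu_i$, a contradiction. Hence $v\le g(b+Au)\le u$. The remaining claims follow by using the old state, or a convex combination of two states, as a subsolution. ∎

Constant vectors show that $v_i\ge1-\mu$ whenever $N\ge2$, and that $v_i\le p$ on a path when $\tau>1/2$.

### B. Game-formation model

Player $i$ buys $k_i$ undirected links at price $\alpha>0$ each, and *owns* those links. Its cost in the VSPC game is

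$$J_i=\alpha k_i+\gamma\sum_jh(i,j)+v_i,$$

where $h(i,j)$ is the hopcount. We work in the regime $\gamma\to0$ of [1, Section III-A]: the hopcount term is dropped, but a disconnected network has infinite cost.

The social cost is $J=\sum_iJ_i$. In a Nash Equilibrium, no player can lower its cost by changing its set of links. We call a graph an equilibrium if some assignment of owners makes it one. The PoS and the PoA are the social costs of the best and the worst equilibrium, divided by the optimal social cost.

By Lemma 1, the owner of a link on a cycle gains by deleting it, and nobody loses. Equilibria and optimal networks are therefore trees [1], with $J=\alpha(N-1)+Y$. Let $Y_N^*$ be the minimum of $Y$ over trees on $N$ nodes, and $Y_N^{\rm NE}$ its minimum over equilibria.

## III. Optimal networks and their stability

### A. Branches and savings

A *branch* $B$ is a rooted tree whose root, called its *top*, receives an input $x\in(0,1]$. We write $y_B(x)$ for the value of the top and $Y_B(x)$ for the total infection. By Lemma 1, both are nondecreasing and concave, and $y_B(x)/x$ is nonincreasing.

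In a rooted tree with positive state, each non-root node forms a branch with its descendants. The input of that branch is the value of the parent.

As a branch, $P_k$ denotes the $k$-node path rooted at an end. The *fork* $F$ is the five-node path rooted at its center. A *spider* is a hub with paths, called legs, attached by their ends. We abbreviate $a(x)=y_{P_2}(x)$.

Lemma 1 also gives a **rewiring rule**. Suppose that a player of value $x$ moves a link within the branch $B$ to which it leads, and let $B'$ be the re-rooted branch. Keep the old values outside $B$, and give $B'$ its state for input $x$.

- If $y_{B'}(x)<y_B(x)$, this is a supersolution that is strict at the player, so the player gains.
- Otherwise it is a subsolution, so the player does not gain. The same holds for several such moves made at once.

**Lemma 2.** *(i) If $|B|\ge3$, then $y_B(x)\ge y_{P_3}(x)>a(x)$. (ii) Paths, and spiders whose legs have at most three nodes, are equilibria for every $\tau$.*

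*Proof.* Let $v_1,\dots,v_k$ be the state of the branch $P_k$, where $k\ge3$, and suppose that $v_3\le v_1$. Then $v_2=g(v_1+v_3)\le2g(v_1)$. If the path is re-rooted at an interior node, we obtain a subsolution by placing $v_1$ on the new top, $g(v_1)$ on its two neighbors and zero elsewhere. So re-rooting does not lower the top value.

For $k=3$ the hypothesis holds, since $v_3=g(v_2)\le v_1$. Every branch with at least three nodes contains a three-node path through its top, and (i) follows.

For (ii), assume that the state is positive, since otherwise no player can gain. Let each link be owned by its end nearer to the hub. A deviating player needs one link to each path that it cuts off, and extra links only raise its cost. The rewiring rule now settles the spiders.

In a path, take a node of maximum value as the hub. On each leg, $(v_2,\dots,v_k,0)$ is then a subsolution. The values are therefore nonincreasing outward, and the same argument applies. ∎

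Consider a non-root node of value $y$ whose parent has value $x$. Its *ratio* is $w=y/x$, and its *saving* is

$$\phi(x,w)=(\mu-w)\Big(\mu+x-\frac1w\Big). \tag{2}$$

The second factor equals $(1-y)(f(y)-x)/y$, and $f(y)-x$ is the sum of the values of the node's children. This factor is thus nonnegative, and it vanishes at leaves. Let $\Phi_B(x)$ be the sum of the savings in a branch, including that of its top.

**Lemma 3.** *For every branch,*

$$(1+\mu)Y_B(x)=|B|-\Phi_B(x)-\mu\frac{1-x}{x}\,y_B(x). \tag{3}$$

*For a rooted tree with positive state, root value $x_0$ and total saving $\Phi$,*

$$(1+\mu)Y=N-1-\mu^2+(1+\mu)x_0-\Phi. \tag{4}$$

*Proof.* Put $y=y_B(x)$. Expanding (2) gives

$$(1+\mu)y=1-\phi(x,y/x)-\mu\frac{1-x}{x}\,y+\mu\frac{1-y}{y}\,\big(f(y)-x\big).$$

We add (3) for the branches of the children. Their last terms cancel the last term above, which proves (3) by induction. For (4), sum (3) over the children of the root, whose values add up to $f(x_0)$. ∎

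A star has no savings. Up to a bounded term, a tree therefore improves on the star by $\Phi/(1+\mu)$. We first show that one hub always suffices asymptotically.

**Theorem 1.** *For every $\tau>0$,*

$$\lim_{N\to\infty}\frac{Y_N^*}{N}=\rho(\tau):=\inf_B\frac{Y_B(1)}{|B|}.$$

*Proof.* Attach as many copies of $B$ as possible to one hub, and attach the remaining nodes as leaves. This gives $Y_N^*\le NY_B(1)/|B|+|B|$.

Conversely, let a tree have state $v$. Put $q=v$ if $v\ne0$, and let $q$ be a Perron vector otherwise. In both cases $(Aq)_i\le\mu q_i/(1-v_i)$. Let $r$ minimize $q_r$, and let $u\ge v$ be the state with input one at $r$. Multiplying the equations for $u$ by $q_i$ and summing gives

$$\mu\sum_i\frac{q_iu_i(u_i-v_i)}{(1-u_i)(1-v_i)}\le q_r .$$

Hence $\sum_i(u_i-v_i)^2\le\tau$. Since $\sum_iu_i\ge\rho N$, the Cauchy–Schwarz inequality yields $Y\ge\rho N-\sqrt{\tau N}$. ∎

### B. Optimal social cost, the PoS and the PoA for $\tau\ge4/3$

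Let $S_{N,j}$ be the spider with $j$ legs of two nodes and $N-1-2j$ legs of one node. Thus $S_{N,0}$ is the star.

The value $y=a(x)$ is determined by

$$x=f(y)-g(y)=\frac{(1+\mu)\,y\,(y+\mu-1)}{(1-y)(\mu+y)}. \tag{5}$$

In particular, $a_1=a(1)$ solves $a_1^2+(\mu-1)a_1=\mu/(\mu+2)$. The saving of the top of $P_2$ is

$$\psi(x)=\Big(\mu-\frac{a(x)}x\Big)\frac{1-a(x)}{\mu+a(x)}. \tag{6}$$

**Lemma 4.** *Let $\mu\le3/4$. A node that has children and receives input $x$ has ratio $w\ge a(x)/x\ge0.66/\sqrt x$. For $w\ge a(x)/x$, the saving $\phi(x,w)$ is strictly decreasing in $w$, and its second factor is at least $\mu/5$. The function $\psi$ is nondecreasing.*

*Proof.* By (5), $x/y^2$ increases with $y$ on $(1-\mu,1)$, so $a(x)\ge a_1\sqrt x$. Moreover, $a_1>0.66$ at $\mu=3/4$, and hence for all smaller $\mu$. Therefore

$$w^2(\mu+x)\ge0.66^2(1+\mu)>\mu,$$

which gives $\partial_w\phi=\mu/w^2-\mu-x<0$. The second factor increases with $w$, so it is at least $(1-a_1)/(\mu+a_1)$. This is at least $\mu/5$, because $a_1\le g(2)$.

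Where $a(x)/x\le\mu$, the function $\psi$ is nondecreasing because $\partial_x\phi\ge0$, $\partial_w\phi<0$ and $a(x)/x$ is nonincreasing. Elsewhere, (6) shows that $-\psi$ is a product of two positive nonincreasing functions. ∎

**Theorem 2.** *There is an absolute constant $N_0$ such that, for $N\ge N_0$ and $\tau\ge4/3$, every optimal network is one of the spiders $S_{N,j}$.*

*Proof.* Root a tree $T$ at a node of maximum value $x_0$. Call a non-root node *deep* if its branch has at least three nodes, and let $e$ be the number of deep nodes. If $e=0$, then $T$ is one of the spiders, so assume $e\ge1$.

*Mark* every non-root node that has children and has ratio less than $0.755$. Let $j$ be the number of marked nodes. We show that $Y(S_{N,j})<Y(T)$.

A marked node has value below $0.755$. None of its children is marked, by Lemma 4 and the inequality $0.66/\sqrt{0.755}>0.755$. We can thus pair each marked node with one of its children, and these pairs are disjoint. Form $S_{N,j}$ by attaching the pairs to the root as legs of two nodes, and all other nodes as leaves.

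Give the hub the value $x_0$, and give each leg its state for that input. Each old branch at the root is either unchanged or split into at least two legs. In the latter case, its contribution to the hub is now at least $2g(x_0)\ge x_0$, and so it has not decreased. We have a subsolution. The hub of $S_{N,j}$ therefore has value $x'\ge x_0$, and the spider's total saving is $j\psi(x')\ge j\psi(x_0)$.

Next we bound the savings in $T$ by Lemma 4.

- An unmarked node with children saves at most $-0.005\mu/5$.
- A marked node with input $x$ saves at most $\psi(x)\le\psi(x_0)$.
- A marked deep node saves at most $\phi(x,y_{P_3}(x)/x)<\psi(x)$, by Lemma 2.

The last gap is uniform. Indeed, a marked node has $0.66/\sqrt x<0.755$ and $1-\mu<0.755$, so $(\mu,x)$ lies in the compact set $[1/5,3/4]\times[3/4,1]$. Consequently, $\Phi(T)\le j\psi(x_0)-c\mu e$ for an absolute constant $c>0$.

At least half of the non-root nodes are children of the root or of a deep node, because the others are the tips of branches $P_2$. Some node thus has degree at least $(N-1)/(4e)$. All values are at least $1/4$, so $1-x_0\le16\mu e/(N-1)$. Now (4) gives

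$$(1+\mu)\big(Y(T)-Y(S_{N,j})\big)\ge c\mu e-2(1-x_0)\ge\mu e\Big(c-\frac{32}{N-1}\Big),$$

which is positive for large $N$. ∎

It remains to compare the spiders with one another. Put

$$\tau_*=\frac{3+\sqrt{33}}6,\qquad c_*=\frac{\sqrt{33}-1}4,\qquad m=\Big\lfloor\frac{N-1}2\Big\rfloor .$$

**Theorem 3.** *For large $N$, there are rates $\infty=\tau_{-1}>\tau_0>\dots>\tau_{m-1}>\tau_m=4/3$ such that $S_{N,j}$ is the unique optimal network for $\tau_j<\tau<\tau_{j-1}$. Uniformly in $0\le j<m$,*

$$\tau_j=\tau_*-\frac{4N}{3(c_*N-j)^2}+O(N^{-2}). \tag{7}$$

*For fixed $\tau>0$, the star is optimal for all large $N$ if and only if $\tau\ge\tau_*$.*

*Proof.* Put $\nu=1/(N-1)$, $\sigma=g(1)$ and $Y_j=Y(S_{N,j})$.

If $\mu\le1/2$, then $a_1\ge\sigma\ge2/3$, so $\psi\le\psi(1)\le-\mu/30$. The hub of every $S_{N,j}$ has value at least $1-8\mu\nu$. By (4), $(1+\mu)(Y_j-Y_0)\ge j\mu/30-16\mu\nu$, and the star is the unique optimum for large $N$.

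Now let $\mu\in[1/2,3/4]$. Write $\theta=j\nu\in[0,1/2]$, and write the hub value as $1-\nu\xi$. The equation at the hub becomes

$$\mu(1-\nu\xi)=\xi\big[(1-2\theta)\,g(1-\nu\xi)+\theta\, a(1-\nu\xi)\big].$$

By the implicit function theorem, $\xi$ is smooth in $(\theta,\mu,\nu)$ for small $\nu$. At $\nu=0$ it equals $\mu/(\sigma-(2\sigma-a_1)\theta)$. The function

$$\Xi(\theta,\mu,\nu)=\theta\,\frac{\psi(1)-\psi(1-\nu\xi)}{\nu}-(1+\mu)\nu\xi$$

is smooth as well, and it equals $\theta\xi\psi'(1)$ at $\nu=0$. By (4),

$$D_j:=(1+\mu)(Y_{j+1}-Y_j)=-\psi(1)+\int_{j\nu}^{(j+1)\nu}\partial_\theta\Xi\,d\theta. \tag{8}$$

The sign of $\psi(1)$ is that of $\mu-a_1$, which is strictly increasing in $\mu$. It vanishes when $2\mu^2+3\mu-3=0$, that is, at $\mu_*=1/\tau_*$. At $\mu=\mu_*$ we have $2\sigma-a_1=1/2$, and differentiating (5) gives

$$a'(1)=\frac{4\mu^3}{9-\mu^2},\qquad \frac{da_1}{d\mu}=-\frac{7\mu^2}{9-\mu^2}.$$

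Hence, at $\mu=\mu_*$ and $\nu=0$, we have $\partial_\mu\psi(1)>0$ and

$$\frac{\psi'(1)}{\partial_\mu\psi(1)}=\frac{\mu(9-5\mu^2)}{9+6\mu^2}=\frac{\mu}{3\sigma},\qquad \partial_\theta\Xi=\frac{\psi'(1)\,\mu\sigma}{(\sigma-\theta/2)^2}. \tag{9}$$

In particular, $\partial^2_\theta\Xi>0$ there.

It follows that, for large $N$ and $\mu$ in a fixed neighborhood of $\mu_*$, the difference $D_j$ is strictly increasing in $j$ and strictly decreasing in $\mu$. Outside that neighborhood it has the sign of $\mu_*-\mu$. Each $D_j$ therefore has a unique zero $\mu_j$, and $\mu_0<\dots<\mu_{m-1}$. Together with Theorem 2, this proves the first claim with $\tau_j=1/\mu_j$. Equations (8) and (9) give

$$\mu_j=\mu_*+\frac{\nu\mu_*^2}{3(c_*/2-j\nu/2)^2}+O(\nu^2),$$

which is (7).

Since $\tau_0<\tau_*$ for large $N$, the star is optimal for $\tau\ge\tau_*$. For any $\tau<\tau_*$ we have $\psi(1)>0$, and (3) gives $\rho\le Y_{P_2}(1)/2<\sigma$. The infected fraction of the star tends to $\sigma$, so the star is not optimal for large $N$. ∎

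Thus, as $\tau$ grows, the star forms by splitting one two-node leg at a time.

**Corollary 1.** *For $\tau\ge4/3$ and $N\ge N_0$, $\mathrm{PoS}=1$. For fixed $\tau\ge4/3$ and $\alpha>0$,*

$$\rho(\tau)=\min\Big\{\frac{\tau}{1+\tau},\ \frac{a_1+g(a_1)}2\Big\},\qquad \lim_{N\to\infty}\mathrm{PoA}=\frac{\alpha+1-1/(2\tau)}{\alpha+\rho(\tau)}.$$

*Proof.* The PoS and the value of $\rho$ follow from Theorem 2 and Lemma 2. Since the path is an equilibrium, it remains to show that $Y\le pN$ for every tree and that $Y(P_N)\ge pN-3$.

Put $c=2p-1$. Write (1) as $1=\tau\sum_{j\sim i}(1-v_i)v_j/v_i$, multiply by $v_i-c$, and sum over $i$. The left side is $Y-cN$. On the right, a link with end values $x$ and $y$ contributes

$$\tau\Big[2(1-p)^2+2(x-p)(p-y)-c\,\frac{(x-y)^2}{xy}\Big].$$

We have $p^2(x-y)^2=[x(p-y)+y(x-p)]^2\ge4xy(x-p)(p-y)$. Also $p^2\le2c$, since $5/8\le p<1$. The contribution is thus at most $2\tau(1-p)^2=1-p$, which gives $Y\le pN$.

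On the path, summing (1) gives

$$\sum_i\frac{2v_i(p-v_i)}{1-v_i}=v_1+v_N\le2 .$$

As $1/4\le v_i\le p$, we obtain $\sum_i(p-v_i)\le3$. ∎

### C. Optimal social cost and the PoS for $\tau=1$

At $\tau=1$, the fork with input one has the values $(\frac13,\frac12,\frac23,\frac12,\frac13)$, whose mean is $7/15$.

In the branch $P_3$, the middle value $z$ is the positive root of

$$3z^3+(2+3x)z^2-z-x=0, \tag{10}$$

and the other two values are $g(x+z)$ and $g(z)$. For $x=1$, the cubic is negative at $0.47935$, which gives $Y_{P_3}(1)>1.40003$. Hence

$$\rho_3:=Y_{P_3}(1)/3=0.466685\ldots>7/15 .$$

**Theorem 4.** *For $\tau=1$ and every $N\ge3$,*

$$\Big|Y_N^*-\frac7{15}N\Big|<1,\qquad \big|Y_N^{\rm NE}-\rho_3N\big|<1 .$$

We first show that players dismantle forks attached to hubs.

**Lemma 5.** *For $\tau$ in a fixed neighborhood of $1$, no equilibrium has a branch $F$ attached to a node of degree at least four.*

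*Proof.* Let $i$ be such a node, and take $\tau=1$.

Suppose that $i$ owns the link to the fork. The vector $(\frac27,\frac25,\frac25,\frac25,\frac27)$ is a subsolution on the five-node path, so the top of $F$ receives at least $4/5$ from its children. The top of $P_5$ receives at most $g(2)=2/3$ from its child. By the rewiring rule, $i$ gains by moving the link to an end of the fork.

Suppose instead that the top of $F$ owns the link. The leaves of the star $K_{1,4}$ have value $3/8$, so $i$ receives at least $9/8$ from its other neighbors. A leaf receives less than one from its only neighbor. The owner thus gains by moving the link from $i$ to a leaf outside the fork.

Both comparisons are strict and involve only the states of two fixed graphs. They persist for $\tau$ near $1$. ∎

The lower bounds require some constants, all for $\mu=1$. Equations (5) and (6) become

$$a(x)=\sqrt{\frac{x}{2+x}},\qquad \psi(x)=\frac2{1+a(x)}-\frac{a(x)}2-\frac1{2a(x)}.$$

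Here $\psi$ is increasing, because $a^2+4a^2/(1+a)^2<1$ for $a\le1/\sqrt3$. Maximizing (2) over $w$ gives

$$\phi(x,w)\le\kappa(x):=(\sqrt{1+x}-1)^2 .$$

The saving of a node also satisfies

$$\phi(x,w)\le\phi(x_1,w_1)\quad\text{if } x\le x_1,\ \ w\ge w_1,\ \ (1+x_1)^{-1/2}\le w_1\le1. \tag{11}$$

For $w\le1$, this follows from the signs of the partial derivatives. For $w>1$, the saving is nonpositive.

Table I is obtained from (10), from $f(y)=x+y_{P_3}(y)$ for $P_4$, and from $f(y)=x+2a(y)$ for $F$.

**Table I.** The pairs $y_B(x),\ Y_B(x)$ at $\tau=1$, with errors below $10^{-5}$.

| $B$ | $x=3/4$ | $x=1$ |
|---|---|---|
| $P_2$ | 0.52223, 0.86530 | 0.57735, 0.94338 |
| $P_3$ | 0.54830, 1.32903 | 0.59667, 1.40006 |
| $P_4$ | 0.55571, 1.81317 | 0.60209, 1.87832 |
| $F$ | 0.63385, 2.27321 | 2/3, 7/3 |

To the same precision, $Y_{P_3}(0.9)=1.37391$, and $y_{P_3}$ equals $0.50088$, $0.51389$ and $0.53238$ at $x=0.556$, $0.605$ and $0.68$, respectively.

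**Lemma 6.** *Let $\tau=1$. Then $\Phi_B(x)\le\varepsilon|B|$ in each of the following cases:*

*(a) $\varepsilon=1/15$;*

*(b) $\varepsilon=1-2\rho_3$, and no node of $B$ has branch $F$ and input at least $3/4$.*

*Proof.* In both cases $\varepsilon>0.0666$, and the hypothesis passes to sub-branches. Put $U_B(x)=\varepsilon|B|-\Phi_B(x)$ and $y=y_B(x)$. Let $R_B$ be the sum of $U_C(y)$ over the branches $C$ of the children of the top. By definition and by (3),

$$U_B(x)=\varepsilon-\phi(x,y/x)+R_B=2Y_B(x)-(1-\varepsilon)|B|+\frac{1-x}x\,y. \tag{12}$$

Call $P_1$, $P_2$ and $P_3$ *short*. Call the pair $(B,x)$ *ordinary* unless $B$ is short, or $B\in\{P_4,F\}$ and $x>3/4$. We prove by induction on $|B|$ that

$$R_B\ge\Lambda:=0.106\quad\text{for every ordinary pair.} \tag{13}$$

Steps 1 and 2 derive lower bounds on $U_B(x)$, assuming (13) for the same pair if it is ordinary. These bounds imply $U_B(x)\ge0$, which is the lemma. Step 3 proves (13) from the bounds for smaller branches.

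*Step 1: $x\le3/4$.* An ordinary pair has $U_B\ge\varepsilon+\Lambda-\kappa(3/4)>0.0683$. For short branches we use

$$U_{P_1}=\varepsilon,\qquad U_{P_2}=2\varepsilon-\psi(x),\qquad U_{P_3}\ge3\varepsilon-\kappa(x)-\psi(y_{P_3}(x)).$$

Since $\psi(3/4)<0.0954$, $\kappa(3/4)<0.1043$ and $\psi(0.55)<0.0570$, every short branch has $U_B>0.0378$.

If $x\le0.68$, we use $\psi(0.68)<0.0856$, $\kappa(0.68)<0.0878$ and $\psi(0.533)<0.0518$ instead. They give $U_{P_2}>0.047$ and $U_{P_1},U_{P_3}>0.06$.

*Step 2: $x=1-t$ with $0\le t\le1/4$.* We show that

$$U_B(x)\ge\Lambda\,\frac{y\,t}{1-2t}. \tag{14}$$

The right side is at most $0.212\,t$, so (14) holds for $P_1$. For an ordinary pair, $\varepsilon+\Lambda>\kappa(1)$ gives $U_B\ge\kappa(1)-\kappa(x)\ge0.24\,t$.

There remain $P_2$, $P_3$, $P_4$ and, in case (a) only, $F$. Each has $U_B(1)\ge0$, and $U_{P_2}(1)>0.0199$. By (12) and the inequality $(1-t)/(1-2t)\le1+2t$, the left side of (14) minus the right side is at least

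$$U_B(1)-\Delta+t\,\frac yx\,(0.894-0.212t),\qquad \Delta=2\big(Y_B(1)-Y_B(x)\big). \tag{15}$$

The concave functions $y_B$ and $Y_B$ lie above their chords. For $P_2$, Table I thus gives $y/x\ge0.577+0.356t$ and $\Delta\le0.625t$. Then (15) is at least $0.0199-0.11t+0.177t^2$, which is positive.

For $P_3$, the chord gives $y/x\ge0.596+0.403t$. By Lemma 2, the same bound holds for $P_4$ and $F$. The last term of (15) is then at least $0.532t+0.212t^2$. This settles $P_4$, where $\Delta\le0.522t$, and $F$, where $\Delta\le0.482t$.

For $P_3$, we take chords on both sides of $x=0.9$. If $t\le0.1$, then $\Delta\le0.524t$. If $t\ge0.1$, then $\Delta\le0.6t-0.0076$, and (15) is at least $0.0076-0.068t+0.212t^2$, which is positive.

*Step 3: proof of (13).* Let $(B,x)$ be ordinary. If $y\ge3/4$, the values of the children sum to $f(y)-x\ge(2y-1)/(1-y)$. Summing (14) over the children gives $R_B\ge\Lambda$.

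Now let $y<3/4$, so that Step 1 applies to the children.

- **At least three children.** Then $R_B>3\cdot0.0378>\Lambda$.

- **Two children.** If one is not short, then $R_B>0.0683+0.0378>\Lambda$. Otherwise both have values below $0.5484$, so $y\le g(2.0968)<0.68$. Then $R_B>0.047+0.06>\Lambda$, unless $B=F$. If $B=F$, then $x\le3/4$ and $y<0.634$, so $R_B\ge4\varepsilon-2\psi(0.634)>0.111$.

- **One child, with branch $P_3$.** Then $B=P_4$, $x\le3/4$ and $y<0.556$. The child has ratio at least $0.9$ and value below $0.501$. By (11), $R_B\ge3\varepsilon-\phi(0.556,0.9)-\psi(0.501)>0.114$.

- **One child, with a branch that is not short.** Here $y\le2/3$, and the child forms an ordinary pair. By (12), it suffices to show that the child saves at most $\varepsilon$. If $y\le0.605$, its ratio is at least $y_{P_3}(0.605)/0.605>0.849$. If $y>0.605$, its ratio is at least $(f(y)-1)/y>0.878$. Both $\phi(0.605,0.849)$ and $\phi(2/3,0.878)$ are below $0.065$, so (11) completes the proof. ∎

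*Proof of Theorem 4.* Let $r=(1-\varepsilon)/2$, so that $r=7/15$ in case (a) and $r=\rho_3$ in case (b). The state of a tree is positive for $N\ge3$. Root the tree anywhere and apply Lemma 6 to the branches at the root. Equation (4) gives

$$Y\ge r(N-1)-\tfrac12>rN-1.$$

Case (a) applies to every tree. A node of value at least $3/4$ receives at least $3$ from its neighbors, and so has degree at least four. By Lemma 5, case (b) applies to every equilibrium.

For the upper bounds, attach to one hub as many copies as possible of $F$ or of $P_3$, respectively. Attach the at most four remaining nodes as leaves. Then

$$Y\le1+r(N-1)+4\big(\tfrac12-r\big)<rN+1.$$

The second network is an equilibrium by Lemma 2. ∎

**Corollary 2.** *Fix $\alpha>0$. At $\tau=1$,*

$$\lim_{N\to\infty}\mathrm{PoS}=\frac{\alpha+\rho_3}{\alpha+7/15}>1 .$$

*Moreover, $\liminf_{N\to\infty}\mathrm{PoS}>1$ for every $\tau$ in an open interval containing $1$. At these rates, no optimal network is an equilibrium once $N$ is large.*

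*Proof.* The limit follows from Theorem 4. Now let $T$ be an equilibrium at a rate $\tau$ near $1$, and let $v$ be its state at rate $1$. The conclusion of Lemma 5 concerns only the graph, so the preceding proof gives $\sum_iv_i>\rho_3N-1$.

Every node lies on a three-node path, whose state at rate $1$ is $(\frac14,\frac13,\frac14)$. Hence $v_i\ge1/4$, and $\min\{1,4-3\mu\}\,v$ is a subsolution at rate $\tau$. It follows that

$$\liminf_{N\to\infty} Y_N^{\rm NE}/N\ge\min\{1,4-3\mu\}\,\rho_3.$$

On the other hand, $\rho(\tau)\le Y_F(1)/5$, which tends to $7/15<\rho_3$ as $\tau\to1$. ∎

The limit at $\tau=1$ exceeds one by less than $5\cdot10^{-5}$. The choice among equilibria matters much more. The star is an equilibrium whose infected fraction tends to $1/2$, about seven percent above the optimum.

### D. Optimal social cost and the PoS for $\tau$ near $1/2$

The proof of [1, Theorem 3] shows that the path is optimal at rates where it is free of the virus. For long paths, these rates exceed $1/2$ by only $O(N^{-2})$. We extend the range by an amount independent of $N$.

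We use a consequence of Smith's classification [5]: a tree with at least ten nodes and $\lambda_1\le2$ is a path, possibly with one or both of its end leaves duplicated.

**Theorem 5.** *There is an absolute constant $\eta>0$ such that, for all $N$ and all $\tau\le1/2+\eta$, the path is optimal and $\mathrm{PoS}=1$.*

*Proof.* For small $\eta$, the path is free of the virus if $N<10$ or $\tau\le1/2$. So assume that $N\ge10$ and that $p>0$ is small.

Call a node of a tree $T$ *strong* if it has degree at least four, or degree three and at most one leaf neighbor. A strong node is still strong in some ten-node subtree, and that subtree has $\lambda_1>2$. There are finitely many such subtrees. Hence all strong nodes and their neighbors have values at least some absolute constant $c>0$. We may assume that $c>2p+\sqrt p$.

*Case 1: $T$ has a strong node.* Set aside one leaf at every other node of degree three, and delete the strong nodes. What remains is a union of paths. A path that joins two strong nodes has all its values at least $p$, by the constant subsolution.

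On a path that hangs from one strong node, number the nodes from its leaf and put $u_i=p\tanh(is)$, where $\tanh^2s=p/2$. With $z=\tanh(is)$,

$$u_{i-1}+u_{i+1}=2pz\,\frac{1-p/2}{1-pz^2/2}\ge2pz\,\frac{1-p}{1-pz}=f(u_i).$$

Thus $u$ is a subsolution, and $\sum_i(p-u_i)\le p(\ln2)/s\le\sqrt p$.

Each hanging path has at most one leaf set aside, and its top has value at least $c$. Together with that leaf, it contributes at least $c-2p-\sqrt p>0$ to $\sum_i(v_i-p)$. Hence $Y(T)>pN\ge Y(P_N)$.

*Case 2: $T$ has no strong node.* Then $T$ is a path with at most two end leaves duplicated. Let $v$ now be the state of $P_N$. With $v_0=0$, we have $v_{i+1}\ge\mu v_i-v_{i-1}$. For $\mu\ge1.9$, this gives

$$v_4-v_1-v_2\ge(\mu^3-3\mu-1)v_1\ge0.$$

If both end leaves are duplicated, we obtain a subsolution on $T$ by placing $p/2$ on the leaves and $p$ elsewhere. Therefore

$$Y(T)\ge(N-2)p\ge(N-4)p+2(v_1+v_2)\ge Y(P_N).$$

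If one end leaf is duplicated, let $u$ be the state of $P_{2N-3}$. Place $u_1,\dots,u_{N-2}$ along $T$ and $u_{N-1}/2$ on each of the twin leaves. This is a subsolution, by the convexity of $f$. Embedding $P_N$ in $P_{2N-3}$ in two ways shows that $u_i\ge v_i$ and that $u_{N-1}\ge v_4\ge v_{N-1}+v_N$. Hence $Y(T)\ge Y(P_N)$.

The path is an equilibrium by Lemma 2, so $\mathrm{PoS}=1$. ∎

## IV. Related work

The closest work is [1], [2], which added infection costs to the network creation game of Fabrikant *et al.* [6]. The reduction to trees and the stability of the star and the path are due to those papers. Their optimality results rest on degree comparisons at high rates and on the eigenvalue ordering of Lovász and Pelikán [7] at low rates. They do not give the threshold for the star or an instance with $\gamma\to0$ and $\mathrm{PoS}>1$.

Kooij *et al.* [8] observed that the ranking of two networks by prevalence depends on $\tau$. Pan *et al.* [9] maximized prevalence over degree distributions in the heterogeneous mean-field model. Their finding that homogeneous degrees maximize it at high rates parallels the bound $Y\le pN$ in Corollary 1. That model ignores which nodes are adjacent, which is the information needed for Theorem 4. Holme and Tupikina [10] computed exact SIS extinction times for connected graphs with up to eight nodes. Network formation has also been studied under one-time attacks [11], [12] and under well-mixed SIS dynamics [13].

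Lemma 1 is the usual comparison principle for monotone concave maps. Dividing each equation by its own unknown and summing over links, as in Lemma 3 and Corollary 1, is in the spirit of discrete Picone identities. We are not aware of an earlier determination of the minimum NIMFA prevalence of large connected graphs at intermediate rates.

## V. Conclusion

In the VSPC game with vanishing hopcount weight, selfish nodes cannot always sustain the most virus-resistant network. For large $N$, they can do so when $\tau\le1/2+\eta$ or $\tau\ge4/3$, but not near $\tau=1$. At $\tau=1$, an asymptotically optimal design joins five-node paths to a hub by their centers, and the owner of any such link would rather connect to a leaf. Between $\tau=4/3$ and $\tau_*$, the optimum passes through every spider with legs of at most two nodes.

We have not computed the constants $N_0$ and $\eta$. For $1/2+\eta<\tau<4/3$ with $\tau\ne1$, Theorem 1 characterizes $\rho(\tau)$, but we have not evaluated it. It remains open whether infinitely many branches are needed to describe the optimum in that range, and how large the PoS becomes there.
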